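# A Short Proof of the Huang–Meyn Bounds on Distinguishable Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Meyn bounded the number of ε-distinguishable distributions that fit in a $d$-dimensional exponential family on an alphabet of size $m$. Their bounds indicate how many alternatives a universal test can handle with $d$ features. This note proves both bounds from the definitions:

(i) The lower bound comes from one explicit family of polynomials, and improves by a factor of at least $e^{\lfloor d/2\rfloor}$.

(ii) The upper bound comes from choosing a basis of a subspace of $\mathbb R^{d+1}$. It requires no VC dimension, Sauer's lemma, or convexity theory.

**Keywords:** Exponential family, distinguishable distributions, universal hypothesis testing, feature extraction

## I. Introduction

### A. Universal Tests and Features

A universal test decides whether i.i.d. observations from a finite alphabet $\mathsf Z$ follow a known distribution, with little information about the alternative. Write $m=|\mathsf Z|$. Hoeffding's test [2] has the optimal error exponent, but under the null hypothesis its normalized statistic has limiting variance $(m-1)/2$. The mismatched test of [3] uses only $d$ features of each observation, and lowers this variance to $d/2$.

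The two tests are based on divergences that agree within the exponential family generated by the features. It is therefore useful to know how many well-separated distributions such a family can hold. Huang and Meyn [1, Proposition 2.4] showed that the largest possible number $\bar N(d)$ satisfies

$$
\Big(\frac{m}{ek}\Big)^{k}\le \bar N(d)\le\Big(\frac{em}{d+1}\Big)^{d+1},\qquad k=\lfloor d/2\rfloor .
$$

This is the result on which their approach to feature extraction rests.¹

### B. Contributions of this paper

We give a simpler proof of these inequalities, with no additional hypotheses. They are stated precisely in Section II and proved in the Appendix.

In [1] the lower bound is obtained, in outline, from a Kronecker product of two auxiliary constructions. Here a single formula does the work.

For the upper bound, [1] associates with each distribution a subset of $\mathsf Z$ cut out by a *half-space*. These subsets are counted using two outside results, the VC dimension of half-spaces and Sauer's lemma [4]. The count makes no use of the requirement that each distribution be concentrated on its subset. We use that requirement to show that, for small ε, the subset is cut out by a *linear subspace*. A basis then specifies it, and neither outside result is needed.

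The ingredients have a history. The polynomials in the lower bound are the classical ones that show cyclic polytopes to be neighborly; see Gale [5]. Rauh, Kahle and Ay [6, Section 2.2] study the corresponding exponential families. Their Example 23, credited to Matúš and Ay [7], is the case $d=2$ of the construction below.

The closest work on the upper bound describes the supports in the closure of an exponential family as the faces of a polytope. This description goes back to Barndorff-Nielsen [8], and is developed through linear relations among feature vectors in [9] and [6]. Our Lemma A.1 is a weak form of it. The idea of looking at where a sequence of log-densities stays finite also appears in Geyer's generalized affine functions [10, Section 4], and counting flats by their bases is standard in matroid theory.

One could combine the description by faces with McMullen's Upper Bound Theorem [11], as [6] does for support sets. That route gives the sharper order $O(m^{k})$ for fixed $d$, at the cost of much deeper results. The point of this note is that the bounds of [1] need only the linear part of this picture, which takes a few lines to prove.

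## II. Distinguishable Distributions

### A. Exponential Families

Let $\psi_1,\dots,\psi_d$ be real functions on $\mathsf Z$. As in [1], the functions $\mathbf 1,\psi_1,\dots,\psi_d$ are required to be linearly independent, so that $d+1\le m$. Put

$$
y(z)=(1,\psi_1(z),\dots,\psi_d(z))\in\mathbb R^{d+1}.
$$

Together with a distribution $\nu$ on $\mathsf Z$, these functions generate a *$d$-dimensional exponential family* $\mathcal E$. It consists of all probability distributions of the form

$$
\pi(z)=\nu(z)\exp\big(\theta\cdot y(z)\big),\qquad \theta\in\mathbb R^{d+1}. \tag{1}
$$

The first coordinate of $\theta$ provides the normalization, and the others are free. We do not assume that $\nu$ is uniform or has full support.

### B. Counting Distinguishable Distributions

The following notions are from [1]. For $\varepsilon>0$, we refer to

$$
F^\varepsilon(\pi)=\{z:\ \pi(z)\ge\max_{z'}\pi(z')-\varepsilon\}
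$$

as the *peak set* of $\pi$.

- We say that $\pi$ is *ε-extremal* when it gives mass at least $1-\varepsilon$ to its peak set.
- We say that $\pi$ and $\pi'$ are *ε-distinguishable* when neither of $F^\varepsilon(\pi)$ and $F^\varepsilon(\pi')$ contains the other. (The superscript is suppressed at this point in [1].)
- $N(\mathcal E)$ is the largest $N$ such that, for all sufficiently small ε, the family $\mathcal E$ has $N$ members that are ε-extremal and pairwise ε-distinguishable.

Finally, $\bar N(d)$ is the largest value of $N(\mathcal E)$ among $d$-dimensional exponential families on $\mathsf Z$.

**Proposition 2.1.** *Let $1\le d\le m-1$ and $k=\lfloor d/2\rfloor$. Then*

$$
\bar N(d)\ \ge\ \binom mk\ \ge\ \exp\big(k[\log m-\log k-1]\big), \tag{2}
$$

$$
\bar N(d)\ \le\ \sum_{j=0}^{d+1}\binom mj\ \le\ \exp\big((d+1)[1+\log m-\log(d+1)]\big), \tag{3}
$$

*with the convention $0\log 0=0$.*

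The outer inequalities are exactly those of [1, Proposition 2.4].

## III. Conclusions

Both bounds reduce to counting small subsets of the alphabet. In the polynomial family, every set of $\lfloor d/2\rfloor$ symbols is the peak set of an ε-extremal distribution, provided $d\ge2$ and ε is small. In any family, once ε is small, every such peak set is determined by at most $d+1$ of its symbols.

## Appendix

### A. Proof of the lower bound in Proposition 2.1

Identify $\mathsf Z$ with $\{1,\dots,m\}$, let $\nu$ be uniform, and take $\psi_j(z)=z^j$ for $1\le j\le d$. The independence requirement holds because a nonzero polynomial of degree at most $d<m$ cannot vanish on all of $\mathsf Z$.

If $k=0$, the claim is $\bar N(d)\ge1$, and this holds because $\nu$ is ε-extremal for every ε.

Suppose $k\ge1$. For each $k$-element set $S\subseteq\mathsf Z$ and each $\beta>0$, define the distribution

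$$
\pi^{S,\beta}(z)\ \propto\ \exp\Big(-\beta\prod_{s\in S}(z-s)^2\Big).
$$

The product has degree $2k\le d$, so $\pi^{S,\beta}\in\mathcal E$. The product is zero on $S$ and positive elsewhere. Hence, as $\beta\to\infty$, the probability $\pi^{S,\beta}(z)$ tends to $1/k$ on $S$ and to $0$ off $S$.

Fix any $0<\varepsilon<1/k$. For $\beta$ large enough, every $\pi^{S,\beta}$ has peak set $S$ and is ε-extremal. No $k$-element set contains a different one, so these distributions are pairwise ε-distinguishable. Therefore

$$
\bar N(d)\ \ge\ \binom mk=\prod_{i=0}^{k-1}\frac{m-i}{k-i}\ \ge\ \Big(\frac mk\Big)^k,
$$

which is $e^k$ times the right-hand side of (2). ∎

### B. Proof of the upper bound in Proposition 2.1

Fix a $d$-dimensional family $\mathcal E$. Call $S\subseteq\mathsf Z$ *persistent* if, for arbitrarily small values of ε, it is the peak set of some ε-extremal member of $\mathcal E$. We first show that such a set can be recovered from the span of its feature vectors.

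**Lemma A.1.** *If $S$ is persistent, then*

$$
S=\{z:\ \nu(z)>0,\ \ y(z)\in\operatorname{span}y(S)\}.
$$

*Proof.* Choose $\varepsilon_n\to0$ and $\varepsilon_n$-extremal distributions $\pi_n\in\mathcal E$ with $F^{\varepsilon_n}(\pi_n)=S$. Let $\theta_n$ be a parameter for $\pi_n$ in (1). Since $\max_z\pi_n(z)\ge1/m$, the definitions give

$$
\frac1m-\varepsilon_n\le\pi_n(z)\le1\quad(z\in S),\qquad\quad \pi_n(z)\le\varepsilon_n\quad(z\notin S).
$$

In particular $\nu>0$ on $S$. For any $z$ with $\nu(z)>0$, the sequence

$$
\theta_n\cdot y(z)=\log\big(\pi_n(z)/\nu(z)\big)
$$

is thus bounded if $z\in S$, and tends to $-\infty$ if $z\notin S$. A linear combination of bounded sequences is bounded, so in the second case $y(z)\notin\operatorname{span}y(S)$. ∎

*Proof of the upper bound.* Each persistent set $S$ has a subset $B$ whose feature vectors form a basis of $\operatorname{span}y(S)\subseteq\mathbb R^{d+1}$. Then $|B|\le d+1$, and $B$ determines $S$ by Lemma A.1. So there are at most $\sum_{j=0}^{d+1}\binom mj$ persistent sets.

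A set that is not persistent ceases to be the peak set of any ε-extremal member of $\mathcal E$ once ε falls below some positive threshold. Since $\mathsf Z$ has finitely many subsets, only persistent sets occur for all sufficiently small ε. Distinguishable distributions have different peak sets, so $N(\mathcal E)$ is at most the number of persistent sets. This proves the first inequality in (3).

For the second, put $x=(d+1)/m\le1$. Then

$$
\sum_{j=0}^{d+1}\binom mj\ \le\ \frac{(1+x)^m}{x^{d+1}}\ \le\ \frac{e^{mx}}{x^{d+1}}=\Big(\frac{em}{d+1}\Big)^{d+1}.\qquad ∎
$$

---

¹ The paper [1] also has a separate statement on local convergence of a gradient algorithm (its Proposition 3.1), which is not our subject. As printed, it assumes a strict local maximizer $\bar X$ of rank $d$ among matrices of rank at most $d$, and for $d\ge1$ no such point exists. Indeed, the objective is unchanged when a constant is added to a row. If $a$ is a nonzero column of $\bar X$, then every $\bar X+t\,a\mathbf 1^{T}$ has rank at most $d$ and the same objective value.
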